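# A Sharp Comparison of the HSS and Relaxed HSS Preconditioners for Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relaxed Hermitian and skew-Hermitian splitting (RHSS) preconditioner was introduced as an improvement of the HSS preconditioner. We ask how many GMRES steps the relaxation can save when each preconditioner is given its own best parameter. The setting is a saddle point problem with a symmetric positive definite leading block and a full rank constraint block, solved by full right-preconditioned GMRES in exact arithmetic. As its parameter tends to zero, HSS attains in $2k+1$ steps the residual that RHSS attains in $k$ steps with any parameter, up to a factor depending only on the coefficient matrix. The number $2k+1$ is sharp: for every $k$ there are problems which RHSS solves in $k$ steps, while HSS almost stagnates for $2k$ steps with every parameter. A bound for explicit small parameters is also given. No converse comparison holds. For the staggered grid Stokes problem on a square with free-slip walls, HSS with parameter $3/h$ reaches any fixed tolerance in $O(h^{-1/2}\log(1/h))$ steps. On a suitable right-hand side, RHSS needs at least a constant times $h^{-3/5}$ steps to halve the residual, whatever its parameter.

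*Mathematics subject classification:* 65F10, 65F08.

*Key words:* Saddle point problems, HSS preconditioner, Relaxed HSS preconditioner, GMRES, Stokes problem.

## 1. Introduction

Constraints in discretized partial differential equations are often enforced by Lagrange multipliers. Two examples are the essential boundary conditions in the element-free Galerkin (EFG) method and the incompressibility condition in flow problems. Both lead to a saddle point system

$$
\mathcal Ax\equiv\begin{bmatrix}A&B^T\\-B&0\end{bmatrix}\begin{bmatrix}u\\ \lambda\end{bmatrix}=\begin{bmatrix}f\\ g\end{bmatrix}\equiv b. \tag{1.1}
$$

Throughout, $A\in\mathbb R^{n\times n}$ is symmetric positive definite and $B\in\mathbb R^{m\times n}$ has full row rank.

The HSS iteration is due to Bai, Golub and Ng [1]. Benzi and Golub [4] developed it into a preconditioner for (1.1), which depends on a parameter $\alpha>0$. For the Poisson equation in first order form, Benzi, Gander and Golub [3] found by Fourier analysis that a very small $\alpha$ produces two eigenvalue clusters and very fast GMRES convergence. For general problems, Simoncini and Benzi [21] bounded the eigenvalues and proved that they are real and form two clusters when $\alpha$ is small. A nonzero $(2,2)$ block is treated in [12]. One of the two clusters approaches the origin, so the clustering alone does not determine the number of steps.

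Cao, Yao, Jiang and Niu [11] obtained the RHSS preconditioner by deleting two shifts from the HSS preconditioner, much as in the relaxed dimensional factorization of [5]. The result is closer to $\mathcal A$, and a step requires solves of the same kind as before. They proved termination of GMRES within $m+1$ steps, and they reported much lower iteration counts than with HSS for EFG discretizations of the Poisson and Stokes equations. Further relaxed preconditioners followed; see, e.g., [9, 10, 20]. As far as we know, the case for relaxation rests on closeness to $\mathcal A$, on separate spectral analyses and on experiments. We know of no theorem relating the GMRES residuals of the two methods on the same problem.

In this paper, we ask how much the relaxation can gain, and how much it can lose, when both parameters are free. For full GMRES in exact arithmetic the answers are as follows.

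- *The gain is at most a factor of two, up to a fixed change of tolerance.* As $\alpha\to0$, the HSS residual after $2k+1$ steps is at most $\|E\|$ times the best RHSS residual after $k$ steps, plus $O(\alpha)$. Here $E$ is an explicit projector depending only on $A$ and $B$. A corresponding lower bound holds under a nondegeneracy condition (Theorem 3.1). Theorem 3.3 gives a bound for explicit small $\alpha$ that holds for all $k$.
- *The count $2k+1$ cannot be lowered to $2k$*, even if $\alpha$ ranges over all positive numbers (Theorem 3.2).
- *The loss can be a power of the mesh size.* If $\lambda_{\min}(A)>4\lambda_{\max}(BA^{-1}B^T)$, the HSS preconditioned matrix has a real spectrum and admits a Chebyshev bound for every $\alpha$ (Theorem 3.4). For a free-slip Stokes problem, this makes HSS asymptotically faster in the worst case than RHSS with any parameter (Theorem 4.1).

Several tools are borrowed. Products of polynomials adapted to separate clusters are classical in GMRES analysis [8]. The eigenvalue condition in the third item, and the use of a shifted indefinite form as an inner product, come from the work of Benzi and Simoncini [6] and Liesen and Parlett [16] on the unpreconditioned matrix $\mathcal A$. A square-root acceleration similar to that in Theorem 3.4 was found for ADMM by Zhang and White [22], under assumptions on nonnormality and complex eigenvalues.

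Section 2 fixes the notation and describes the RHSS residuals. Section 3 contains the comparison theorems and the analysis of the HSS preconditioned matrix. Two model problems are treated in Section 4, and Section 5 concludes.

## 2. The Two Preconditioners and the GMRES Residuals

### 2.1. Notation

Let $\mathcal H=\operatorname{diag}(A,0)$ and $\mathcal S=\mathcal A-\mathcal H$. For $\alpha,\beta>0$, the HSS and RHSS preconditioners are

$$
\mathcal P_H(\alpha)=\frac1\alpha(\alpha I+\mathcal H)(\alpha I+\mathcal S)=\begin{bmatrix}A+\alpha I&\frac1\alpha(A+\alpha I)B^T\\-B&\alpha I\end{bmatrix},\qquad
\mathcal P_R(\beta)=\begin{bmatrix}A&\frac1\beta AB^T\\-B&0\end{bmatrix}. \tag{2.1}
$$

Put $M_H=\mathcal A\mathcal P_H^{-1}$ and $M_R=\mathcal A\mathcal P_R^{-1}$. Let $\mathbb P_k$ be the set of real polynomials $p$ of degree at most $k$ with $p(0)=1$. With a zero initial guess, the Euclidean residual norms of right-preconditioned GMRES are

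$$
\rho^H_k(\alpha)=\min_{p\in\mathbb P_k}\|p(M_H(\alpha))b\|,\qquad \rho^R_k(\beta)=\min_{p\in\mathbb P_k}\|p(M_R(\beta))b\| .
$$

These are norms of the true residual $b-\mathcal Ax_k$, which is the quantity in the stopping test of [11]. Left preconditioning uses the same search spaces, so our lower bounds apply to its true residuals too.

Define

$$
C=BA^{-1}B^T,\qquad \Theta=(BB^T)^{-1}C .
$$

The extreme eigenvalues of $A$ are $a_{\min},a_{\max}$, those of $C$ are $c_{\min},c_{\max}$, and those of $\Theta$ are $\mu_m\le\mu_1$. The smallest singular value of $B$ is $\sigma$. Rayleigh quotients give

$$
a_{\max}^{-1}\le\mu_m\le\mu_1\le a_{\min}^{-1},\qquad \mu_m\sigma^2\le c_{\min}\le\sigma^2/a_{\min}. \tag{2.2}
$$

We also write

$$
\kappa_R=\frac{\mu_1}{\mu_m},\qquad \chi(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad |b|_*=\frac{\|f\|}{a_{\min}}+\frac{\|g\|}{\sigma}.
$$

If $T_k$ is the Chebyshev polynomial and $0<t_-<t_+$, then

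$$
q(t)=T_k\Big(\frac{t_++t_--2t}{t_+-t_-}\Big)\Big/T_k\Big(\frac{t_++t_-}{t_+-t_-}\Big) \tag{2.3}
$$

belongs to $\mathbb P_k$ and satisfies $|q|\le2\chi(t_+/t_-)^k$ on $[t_-,t_+]$; see [19].

Finally, a direct computation shows that, for $\eta=z/(\alpha+z)$,

$$
\mathcal A-\eta\,\mathcal P_H(\alpha)=(1-\eta)\begin{bmatrix}A-zI&(I-z\alpha^{-2}A)B^T\\-B&-zI\end{bmatrix}. \tag{2.4}
$$

### 2.2. The RHSS residuals

Let

$$
V=\begin{bmatrix}AB^T\\0\end{bmatrix},\qquad W=\begin{bmatrix}B^T\\0\end{bmatrix},\qquad L=(BB^T)^{-1}\begin{bmatrix}BA^{-1}&I\end{bmatrix},\qquad E=VL .
$$

Then $LV=I$ and $LW=\Theta$. In particular, $E$ is a projector. We compare both methods with the parameter-free quantities

$$
e_k=\min_{q\in\mathbb P_k}\|Vq(\Theta)Lb\| . \tag{2.5}
$$

The next lemma is a residual form of the block triangular structure found in [11].

**Lemma 2.1.** *For all $\beta>0$ and $k\ge1$,*

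$$
e_k\le\|E\|\,\rho_k^R(\beta),\qquad \rho^R_{k+1}(\beta)\le\|I-\beta A^{-1}\|\,e_k, \tag{2.6}
$$

$$
\rho^R_{k+1}(\beta)\le2\|A-\beta I\|\,|b|_*\,\chi(\kappa_R)^k. \tag{2.7}
$$

*Proof.* The second block of $\mathcal P_R^{-1}r$ is $\beta Lr$. Hence

$$
M_R=I-(\mathcal P_R-\mathcal A)\mathcal P_R^{-1}=I-(V-\beta W)L,\qquad LM_R=\beta\Theta L . \tag{2.8}
$$

Thus $Ep(M_R)b=Vp(\beta\Theta)Lb$ for every polynomial $p$, which gives the first inequality.

For $q\in\mathbb P_k$, (2.8) also gives

$$
(I-M_R)\,q(M_R/\beta)\,b=\begin{bmatrix}(A-\beta I)B^Tq(\Theta)Lb\\0\end{bmatrix}.
$$

The second inequality follows from $A-\beta I=(I-\beta A^{-1})A$. For (2.7), note that $\Theta$ is self-adjoint in the inner product defined by $BB^T$, so that

$$
\|B^Tq(\Theta)Lb\|\le\max_{[\mu_m,\mu_1]}|q|\;\|B^TLb\|\le\max_{[\mu_m,\mu_1]}|q|\;|b|_* .
$$

Now use (2.3), or $q(t)=1-t/\mu_1$ if $\mu_1=\mu_m$. □

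## 3. Comparison of the HSS and RHSS Preconditioners

### 3.1. The HSS preconditioner with a small parameter

We first resolve the two clusters on the scale $\alpha$. Let

$$
F=\operatorname{diag}(A^{-1},0),\qquad Y=(I-E)F(I-E).
$$

In this subsection, the constants in $O(\cdot)$ may depend on $A$, $B$, $b$ and $k$.

**Lemma 3.1.** *For small $\alpha>0$ there are matrices $E_\alpha=E+O(\alpha)$, $X_\alpha=V\Theta L+O(\alpha)$ and $Y_\alpha=Y+O(\alpha)$ such that, for every polynomial $p$,*

$$
p(M_H(\alpha))=p(\alpha X_\alpha)E_\alpha+p(I-\alpha Y_\alpha)(I-E_\alpha). \tag{3.1}
$$

*Proof.* From (2.1), $\mathcal P_H(\alpha)=(I+\alpha F)\mathcal P_R(\alpha)+\operatorname{diag}(0,\alpha I)$. Together with (2.8), this yields

$$
M_H(\alpha)=(I-E+\alpha WL)\Big(I+\alpha F+\alpha^2\begin{bmatrix}0\\L\end{bmatrix}\Big)^{-1}.
$$

So $M_H$ extends analytically to $\alpha=0$, with

$$
M_H(0)=I-E,\qquad M_H'(0)=WL-(I-E)F .
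$$

The spectral projector $E_\alpha=\frac1{2\pi i}\oint_{|z|=1/2}(zI-M_H(\alpha))^{-1}dz$ is analytic near $\alpha=0$, commutes with $M_H(\alpha)$, and equals $E$ at $\alpha=0$ [15]. Put

$$
X_\alpha=\alpha^{-1}E_\alpha M_HE_\alpha,\qquad Y_\alpha=\alpha^{-1}(I-E_\alpha)(I-M_H)(I-E_\alpha).
$$

Then (3.1) holds. Both triple products vanish at $\alpha=0$, so $X_\alpha$ and $Y_\alpha$ are analytic there. When the products are differentiated at $0$, the terms containing the derivative of $E_\alpha$ vanish because $E(I-E)=0$. Therefore $X_0=EM_H'(0)E=V\Theta L$. Likewise $Y_0=-(I-E)M_H'(0)(I-E)=Y$, since $L(I-E)=0$. □

By (2.8) and (3.1), the cluster near the origin carries the same matrix $\Theta$ that governs RHSS. A polynomial of degree $k$ adapted to this cluster has size $\alpha^{-k}$ near $1$. Each zero placed at $1$ removes one power of $\alpha^{-1}$. This is the source of the factor two.

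**Theorem 3.1.** *Fix the system (1.1) and $k\ge1$, and let $\alpha\to0^+$.*

*(i) We have $\rho^H_{2k+1}(\alpha)\le e_k+O(\alpha)$. Consequently,*

$$
\limsup_{\alpha\to0^+}\rho^H_{2k+1}(\alpha)\le\|E\|\,\inf_{\beta>0}\rho^R_k(\beta). \tag{3.2}
$$

*(ii) If the vectors $Y^j(I-E)b$, $0\le j\le k$, are linearly independent, then $\rho^H_{2k+1}(\alpha)\ge e_k/\|E\|-O(\alpha)$. Consequently,*

$$
\liminf_{\alpha\to0^+}\rho^H_{2k+1}(\alpha)\ge\|E\|^{-1}\rho^R_{k+1}(\beta)\qquad\text{for }0<\beta\le2a_{\min}. \tag{3.3}
$$

*Proof.* (i) Let $q$ attain the minimum in (2.5), and take

$$
p(t)=(1-t)^{k+1}q(t/\alpha)\in\mathbb P_{2k+1}.
$$

Since $q(V\Theta L)V=Vq(\Theta)$, the first term of (3.1), applied to $b$, is

$$
(I-\alpha X_\alpha)^{k+1}q(X_\alpha)E_\alpha b=Vq(\Theta)Lb+O(\alpha).
$$

The second term is

$$
\alpha^{k+1}Y_\alpha^{k+1}\,q(\alpha^{-1}I-Y_\alpha)(I-E_\alpha)b=O(\alpha),
$$

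because $\deg q\le k$. This proves the first assertion, and (3.2) follows from (2.6).

(ii) We may assume $e_k>0$. On pairs of polynomials of degree at most $k$, consider the linear map

$$
\mathcal L(q_0,q_1)=Vq_0(\Theta)Lb+q_1(Y)(I-E)b .
$$

We claim that $\mathcal L$ is injective. Its two terms lie in the range and the kernel of $E$, respectively, so they cannot cancel. By hypothesis, the second vanishes only for $q_1=0$. If the first vanishes, then $q_0(\Theta)Lb=0$. For $q_0\ne0$ we could divide out powers of the nonsingular matrix $\Theta$ and normalize, obtaining $e_k=0$. This proves the claim.

Let $p\in\mathbb P_{2k+1}$ be a GMRES polynomial for the parameter $\alpha\le1$. Let $q_0$ and $q_1$ be the Taylor polynomials of degree $k$, at $t=0$, of $p(\alpha t)$ and $p(1-\alpha t)$. Let $\nu$ be the largest modulus of their coefficients.

The derivatives of $p$ of orders $0,\dots,k$ at the points $0$ and $1$ are $O(\alpha^{-k}\nu)$. These $2k+2$ numbers determine $p$ by Hermite interpolation. Hence all Taylor coefficients of $p$ at both points are $O(\alpha^{-k}\nu)$, and so, coefficientwise,

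$$
p(\alpha t)=q_0(t)+O(\alpha\nu),\qquad p(1-\alpha t)=q_1(t)+O(\alpha\nu).
$$

Lemma 3.1 now gives

$$
p(M_H)b=\mathcal L(q_0,q_1)+O(\alpha\nu). \tag{3.4}
$$

The left side has norm at most $\|b\|$. By injectivity, $\|\mathcal L(q_0,q_1)\|\ge c\nu$ with $c>0$ independent of $\alpha$. Thus $\nu=O(1)$ for small $\alpha$. Applying $E$ to (3.4) and using $q_0(0)=1$, we obtain

$$
\|E\|\,\rho^H_{2k+1}(\alpha)\ge\|Vq_0(\Theta)Lb\|-O(\alpha)\ge e_k-O(\alpha).
$$

Finally, (3.3) follows from (2.6), since $\|I-\beta A^{-1}\|\le1$ for $0<\beta\le2a_{\min}$. □

In terms of stopping tests, suppose that RHSS with some parameter brings the relative residual below $\tau$ in $k$ steps. Then HSS with every sufficiently small parameter brings it below $\|E\|\tau$ in $2k+1$ steps. Moreover $e_m=0$, so $\rho^H_{2m+1}(\alpha)=O(\alpha)$. Thus the benefit of having few constraints, proved for RHSS in [11, Theorem 3.4], is shared by HSS in the limit.

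**Remark 3.1.** The factor $\|E\|\le a_{\max}(a_{\min}^{-2}+\sigma^{-2})^{1/2}$ may be large, but it does not depend on $k$, $b$ or $\beta$. It can be omitted from (3.2) if $g=0$ and $A$ commutes with $\Pi_B=B^T(BB^T)^{-1}B$. Indeed, by (2.8) every RHSS residual then has the form $(r_1,0)$, and $E$ maps it to $(\Pi_Br_1,0)$.

**Remark 3.2.** The range of $I-E$ consists of the vectors $(Aw,-Bw)$, and $Y$ acts on it by $w\mapsto(I-\Pi_B)A^{-1}w$. Hence the hypothesis of (ii) holds for almost every $b$ whenever the compression of $A^{-1}$ to $\ker B$ has more than $k$ distinct eigenvalues.

**Remark 3.3.** The proof of (i) does not use the symmetry of $A$. For nonsymmetric $A$ with positive definite symmetric part, the block matrices in (2.1) are the deteriorated PSS preconditioner [18] and its relaxed version [9]. So (3.2) holds for that pair as well.

### 3.2. Sharpness of the factor two

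Theorem 3.1(ii) concerns small parameters only. We now show that, in general, no other choice of $\alpha$ saves even one step.

**Theorem 3.2.** *For every $k\ge1$ and $0<\tau<1$ there is a system (1.1) with $m=k$, $n=2k+1$ and $b\ne0$ such that*

$$
\rho^R_k(1)=0,\qquad \rho^H_{2k}(\alpha)\ge\tau\|b\|\quad\text{for all }\alpha>0 .
$$

*Proof.* Multiplying $\mathcal A$, $\alpha$ and $\beta$ by a common positive number changes neither $M_H$ nor $M_R$. It therefore suffices to obtain $\rho_k^R(\beta)=0$ for some $\beta$.

For $\Lambda\ge4$ and $\varepsilon>0$, put $a_i=\Lambda^i$ and

$$
A=\operatorname{diag}(a_1,\dots,a_k,1,2,\dots,k+1),\qquad B=\begin{bmatrix}I_k&0\end{bmatrix},
$$

$$
f=(\underbrace{0,\dots,0}_{k},\underbrace{\varepsilon,\dots,\varepsilon}_{k+1})^T,\qquad g=(\underbrace{\varepsilon,\dots,\varepsilon}_{k-1},1)^T .
$$

Then $\|b\|^2=1+2k\varepsilon^2$. Fix $\varepsilon$ so that $\|b\|\le2$ and $\tau\|b\|<1$. In this proof the constants in $O(\cdot)$ depend only on $k$ and $\varepsilon$; in particular, they are independent of $\alpha$ and $\Lambda$. After a permutation, $\mathcal A$ and both preconditioners split into $k$ blocks of order two and $k+1$ blocks of order one.

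*The RHSS residual.* Take $\beta=a_1$. By (2.8), $M_R$ is the identity on the first block of order two and on all blocks of order one. On the $i$th block of order two, $i\ge2$, it has the distinct eigenvalues $1$ and $a_1/a_i$. Thus $M_R$ is diagonalizable with $k$ distinct eigenvalues, and $\rho_k^R(a_1)=0$.

*Eigenvalues for HSS.* Write $\eta(z)=z/(\alpha+z)$ and $w=\alpha^2/(1+\alpha^2)$. The blocks of order one of $M_H$ are $\eta(1),\dots,\eta(k+1)$. By (2.4), $\eta(z)$ is an eigenvalue of the $i$th block of order two if $z+1/z=a_i/w$. A corresponding left eigenvector is $(1,a_i-z)$. The smaller root $z_i$ satisfies

$$
\frac{w}{\Lambda^{i}}\le z_i\le\frac{2w}{\Lambda^{i}},\qquad\text{hence}\qquad z_i\le\frac12,\quad \frac{z_{i+1}}{z_i}\le\frac2\Lambda\le\frac12,\quad \frac{z_i}\alpha\le\frac1\Lambda . \tag{3.5}
$$

Let $r=p(M_H)b$, with $p\in\mathbb P_{2k}$, be the GMRES residual. Testing it with the left eigenvectors and using $a_i-z_i\ge\Lambda-1$, we get

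$$
\|r\|\ge(1-\Lambda^{-1})\,g_i\,|p(\eta(z_i))|\quad(1\le i\le k),\qquad \|r\|\ge\varepsilon\,|p(\eta(j))|\quad(1\le j\le k+1). \tag{3.6}
$$

*Interpolation.* The function $\tilde p(z)=(1+z/\alpha)^{2k}p(\eta(z))$ is a polynomial in $\mathbb P_{2k}$. Since $\|r\|\le2$ and $(1+j/\alpha)^2\le2j^2/w$, (3.5) and (3.6) give

$$
\tilde p(z_i)=O(1)\quad(1\le i<k),\qquad \tilde p(j)=O(w^{-k})\quad(1\le j\le k+1). \tag{3.7}
$$

We interpolate $\tilde p$ at the $2k+1$ nodes $0,z_1,\dots,z_{k-1},1,\dots,k+1$ and evaluate at $z_k$. Let $\ell_x$ be the Lagrange basis polynomial of the node $x$. By (3.5),

$$
\ell_0(z_k)=\prod_{i<k}\Big(1-\frac{z_k}{z_i}\Big)\prod_{j=1}^{k+1}\Big(1-\frac{z_k}j\Big)=1+O(\Lambda^{-1}).
$$

In $\ell_{z_i}(z_k)$, the node $0$ contributes the factor $z_k/z_i\le2/\Lambda$. Each other factor has modulus at most $2$, because $|z_i-x|\ge x/2$ and $|z_k-x|\le x$ for every other nonzero node $x$. So $\ell_{z_i}(z_k)=O(\Lambda^{-1})$.

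In $\ell_j(z_k)$ with $j\ge1$, the node $0$ contributes at most $z_k$, the node $z_i$ contributes at most $2z_i$, and the remaining factors are $O(1)$. So

$$
\ell_j(z_k)=O(z_1\cdots z_k)=O(w^k\Lambda^{-1}).
$$

The power $w^k$ cancels the power $w^{-k}$ in (3.7). It follows that $\tilde p(z_k)=1+O(\Lambda^{-1})$, and by (3.5) the same holds for $p(\eta(z_k))$. Now (3.6) with $i=k$ gives $\|r\|\ge1-O(\Lambda^{-1})$, uniformly in $\alpha>0$. For large $\Lambda$ this exceeds $\tau\|b\|$. □

In particular, (3.2) becomes false if $2k+1$ is replaced by $2k$. This remains so if the upper limit is replaced by the infimum over all $\alpha$ and $\|E\|$ by any finite number.

### 3.3. Analysis of the preconditioned matrix $M_H$

We next derive estimates for a fixed parameter. Define

$$
\Phi=(\alpha I+\mathcal H)^{-1}(\alpha I-\mathcal H),\qquad \Psi=(\alpha I-\mathcal S)(\alpha I+\mathcal S)^{-1}.
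$$

Then $\|\Phi\|\le1$ and $\Psi$ is orthogonal. The identity $2\alpha\mathcal A=(\alpha I+\mathcal H)(\alpha I+\mathcal S)-(\alpha I-\mathcal H)(\alpha I-\mathcal S)$ gives, as in [4],

$$
M_H=(\alpha I+\mathcal H)\,\widetilde M\,(\alpha I+\mathcal H)^{-1},\qquad \widetilde M=\tfrac12(I-\Phi\Psi). \tag{3.8}
$$

The following lemma is in the spirit of the eigenvalue bounds of [21]. It is expressed through $C$ and $\Theta$, so that it can be compared with (2.7). Put

$$
\kappa_H(\alpha)=2+\frac{\alpha}{c_{\min}}+\frac1{\alpha\mu_m}. \tag{3.9}
$$

**Lemma 3.2.** *Every real eigenvalue $\eta$ of $M_H(\alpha)$ lies in $(0,1)$ and satisfies at least one of the following:*

*(a) $\eta\ge a_{\min}/(a_{\min}+\alpha)$;*

*(b) $\eta\ge1/\kappa_H(\alpha)$ and, if $\alpha<a_{\min}$, also $\eta\le\alpha\mu_1/(1-\alpha/a_{\min})$.*

*Proof.* By (3.8), $\eta\in[0,1]$. The end points are excluded because $\mathcal A$ and $\mathcal P_H-\mathcal A$ are nonsingular. Write $\eta=z/(\alpha+z)$ with $z>0$. If $z\ge a_{\min}$, then (a) holds.

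Let $z<a_{\min}$, and let $(u,v)$ be a real nonzero null vector of the matrix in (2.4). Since $A-zI$ is positive definite, $v\ne0$. Eliminating $u$ and using

$$
I-z\alpha^{-2}A=(1-z^2\alpha^{-2})I-z\alpha^{-2}(A-zI),
$$

we find

$$
z(\alpha^2I+BB^T)v=(\alpha^2-z^2)B(A-zI)^{-1}B^Tv .
$$

Multiplication by $v^T$ shows that $z<\alpha$, i.e., $\eta<1/2$, and that

$$
\frac{\eta(1-\eta)}{1-2\eta}=\frac{\alpha z}{\alpha^2-z^2}=\alpha Q,\qquad Q=\frac{v^TB(A-zI)^{-1}B^Tv}{v^T(\alpha^2I+BB^T)v}.
$$

From $(A-zI)^{-1}\succeq A^{-1}$ we get $1/Q\le\alpha^2/c_{\min}+1/\mu_m$. Hence

$$
\frac1\eta-2\le\frac{1-2\eta}{\eta(1-\eta)}=\frac1{\alpha Q}\le\kappa_H(\alpha)-2 .
$$

If $\alpha<a_{\min}$, then $(A-zI)^{-1}\preceq A^{-1}/(1-\alpha/a_{\min})$. So $\eta\le\alpha Q\le\alpha\mu_1/(1-\alpha/a_{\min})$. □

Eigenvalues alone do not bound GMRES residuals. The next lemma controls the nonnormality.

**Lemma 3.3.** *Let $\Omega=\alpha^2(\alpha^2I+B^TB)^{-1}$. Suppose that $\zeta>0$ and $0<\vartheta<1$ satisfy*

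$$
Z:=\Omega\,(\zeta I+\zeta^{-1}B^TB)\preceq\vartheta A. \tag{3.10}
$$

*Then $M_H(\alpha)$ is diagonalizable with real eigenvalues, and for every $p\in\mathbb P_j$,*

$$
\rho^H_{j+1}(\alpha)\le(a_{\max}+\alpha)\,\Gamma\,|b|_*\max_{\eta\in\operatorname{spec}(M_H)}|p(\eta)|,\qquad
\Gamma^2=\max\Big\{\frac\alpha\zeta,\frac\zeta\alpha\Big\}\frac{1+\alpha/a_{\min}}{1-\vartheta}. \tag{3.11}
$$

*Proof.* Let $J=\operatorname{diag}(I_n,-I_m)$. Since $J\mathcal SJ=\mathcal S^T$, the orthogonal matrix $J\Psi$ is symmetric. Thus $\Pi=\frac12(I+J\Psi)$ is an orthogonal projector. From $\Psi=2\alpha(\alpha I+\mathcal S)^{-1}-I$ we see that its $(1,1)$ block is $\Omega$. Also $\Phi J=2U-I$, where $U=\operatorname{diag}(\alpha(\alpha I+A)^{-1},0)$. Therefore

$$
\widetilde M=\tfrac12\big(I-(2U-I)(2\Pi-I)\big)=(U-\Pi)(I-2\Pi).
$$

Put

$$
\gamma=\frac{\zeta}{\alpha+\zeta},\qquad G_0=\gamma(I-\Pi)+(1-\gamma)\Pi,\qquad G=G_0-U=\gamma(I-2\Pi)-(U-\Pi).
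$$

Since $(I-2\Pi)^2=I$, the matrix

$$
\widetilde MG=\gamma(U-\Pi)-(U-\Pi)(I-2\Pi)(U-\Pi)
$$

is symmetric.

We show that $G$ is positive definite. Using $\alpha^2(I-\Omega)=\Omega B^TB$, the $(1,1)$ block of $G_0^{-1}$ is

$$
\gamma^{-1}(I-\Omega)+(1-\gamma)^{-1}\Omega=I+Z/\alpha .
$$

By (3.10),

$$
\|G_0^{-1/2}UG_0^{-1/2}\|=\|U^{1/2}G_0^{-1}U^{1/2}\|=\|(\alpha I+A)^{-1/2}(\alpha I+Z)(\alpha I+A)^{-1/2}\|\le\frac{\alpha+\vartheta a_{\min}}{\alpha+a_{\min}} .
$$

Hence

$$
\frac{1-\vartheta}{1+\alpha/a_{\min}}\,G_0\preceq G\preceq G_0 ,
$$

so $G$ is positive definite with condition number at most $\Gamma^2$. The matrix $G^{-1/2}\widetilde MG^{1/2}=G^{-1/2}(\widetilde MG)G^{-1/2}$ is symmetric. This proves the first assertion and gives $\|p(\widetilde M)\|\le\Gamma\max_\eta|p(\eta)|$.

By (3.8),

$$
p(M_H)(I-M_H)b=(\alpha I+\mathcal H)\,p(\widetilde M)\,\tilde b,\qquad \tilde b=\tfrac12(I+\Phi\Psi)(\alpha I+\mathcal H)^{-1}b .
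$$

It remains to show that $\|\tilde b\|\le|b|_*$. The part $(f,0)$ of $b$ contributes at most $\|f\|/a_{\min}$. For $y=(0,g)$ we have $\Phi y=y$ and $(\alpha I+\mathcal H)^{-1}y=y/\alpha$. So its contribution is

$$
\frac1{2\alpha}\Phi(I+\Psi)y=\Phi(\alpha I+\mathcal S)^{-1}y ,
$$

and $\|(\alpha I+\mathcal S)^{-1}y\|^2=g^T(\alpha^2I+BB^T)^{-1}g\le\|g\|^2/\sigma^2$. □

### 3.4. Choice of the HSS parameter

We apply these lemmas in two regimes. The first gives an explicit counterpart of Theorem 3.1(i), valid for all $k$ at once.

**Theorem 3.3.** *Let $\delta=\alpha/a_{\min}\le1/2$, and define*

$$
\kappa_\alpha=\kappa_R\,\frac{1+2\delta+\alpha^2/\sigma^2}{1-\delta},\qquad
\theta=\frac{\log\big(4/(\alpha\mu_1\chi(\kappa_\alpha))\big)}{\log(1/\delta)} .
$$

*Then, for all $b$ and all $k\ge1$,*

$$
\rho^H_{k+\lceil\theta k\rceil+1}(\alpha)\le6\,a_{\max}\,|b|_*\,\chi(\kappa_\alpha)^k. \tag{3.12}
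$$

*As $\alpha\to0^+$ we have $\kappa_\alpha\to\kappa_R$ and, if $\kappa_R>1$, also $\theta\to1$.*

*Proof.* For $\zeta=\alpha$ we have $Z=\alpha I\preceq A/2$. So Lemma 3.3 applies with $\vartheta=1/2$, and $(a_{\max}+\alpha)\Gamma\le\frac32\sqrt3\,a_{\max}\le3a_{\max}$.

Put $t_+=\alpha\mu_1/(1-\delta)$ and $t_-=t_+/\kappa_\alpha$. By (2.2),

$$
\alpha\mu_m\kappa_H(\alpha)\le1+2\delta+\alpha^2/\sigma^2,
$$

so $t_-\le1/\kappa_H(\alpha)<1/2$. By Lemma 3.2, every eigenvalue $\eta$ lies in $[t_-,1)$, and $1-\eta\le\delta$ whenever $\eta>t_+$.

Let $q$ be the polynomial (2.3), let $j=\lceil\theta k\rceil$, and take $p(t)=(1-t)^jq(t)$. At an eigenvalue $\eta\le t_+$ we have $|p(\eta)|\le2\chi(\kappa_\alpha)^k$.

Now let $t_+<\eta<1$. The zeros of $q$ lie in $[t_-,t_+]$, so $|q(\eta)|$ is at most the modulus of the leading coefficient of $q$. Thus

$$
|q(\eta)|\le\Big(\frac{4\chi(\kappa_\alpha)}{t_+-t_-}\Big)^k=\Big(\frac{4}{(\sqrt{t_+}+\sqrt{t_-})^2}\Big)^k\le\Big(\frac4{\alpha\mu_1}\Big)^k .
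$$

By the definition of $\theta$, $|p(\eta)|\le\delta^j(4/(\alpha\mu_1))^k\le\chi(\kappa_\alpha)^k$. Now (3.11) gives (3.12). The limits follow from the formulas for $\kappa_\alpha$ and $\theta$. □

The bound (3.12) has the same form as the RHSS bound (2.7), with about $(1+\theta)k$ steps in place of $k$. Its prefactor does not grow as $\alpha\to0$.

In the second regime, $\alpha$ is unrestricted.

**Theorem 3.4.** *Suppose that $a_{\min}>4c_{\max}$. Then, for every $\alpha>0$, the eigenvalues of $M_H(\alpha)$ are real and lie in $[1/\kappa_H(\alpha),1)$. Moreover, for all $k\ge1$,*

$$
\rho^H_{k+1}(\alpha)\le2(a_{\max}+\alpha)\,\Gamma\,|b|_*\,\chi(\kappa_H(\alpha))^k, \tag{3.13}
$$

*where $\Gamma$ is given by (3.11) with $\zeta=\sqrt{a_{\min}c_{\max}}$ and $\vartheta=2\sqrt{c_{\max}/a_{\min}}$. The function $\kappa_H$ is minimized at $\alpha_*=\sqrt{c_{\min}/\mu_m}$, where*

$$
\kappa_H(\alpha_*)=2+2\sqrt{\frac{\kappa_R}{c_{\min}\mu_1}} . \tag{3.14}
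$$

*Proof.* The matrix $\Omega\preceq I$ commutes with $B^TB$, and $B^TB\preceq c_{\max}A$. Hence

$$
Z\preceq\zeta I+\zeta^{-1}B^TB\preceq\Big(\frac\zeta{a_{\min}}+\frac{c_{\max}}\zeta\Big)A=\vartheta A ,
$$

and Lemma 3.3 applies. In case (a) of Lemma 3.2 we have $1/\eta\le1+\alpha/a_{\min}\le\kappa_H(\alpha)$, because $a_{\min}>c_{\min}$. So all eigenvalues lie in the stated interval, and (3.13) follows from (3.11) and (2.3). Minimizing (3.9) gives (3.14). □

Thus, when $a_{\min}>4c_{\max}$ and $c_{\min}\mu_1$ is bounded below, HSS can achieve an eigenvalue ratio $O(\sqrt{\kappa_R})$. For RHSS the ratio is at least $\kappa_R$ for every parameter, by (2.8).

## 4. Model Problems

We consider the two types of problem tested in [11]. The discussion is analytical, and no new computations are reported.

**Example 4.1.** *Boundary multipliers.* For the EFG discretization of a Poisson problem with node spacings $h=1/20,\dots,1/80$, Table 4.2 of [11] gives $\mu_1$ between $2.9$ and $3.1$, and $\kappa_R$ between $4.3$ and $4.5$. Motivated by these values and by the usual scaling in two dimensions, consider any family of systems with

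$$
\mu_1\asymp1,\qquad 1<\kappa_-\le\kappa_R\le\kappa_+,\qquad a_{\min}\asymp h^2,\qquad \sigma\ge ch,
$$

where the constants do not depend on $h$. These are assumptions; we do not prove them for EFG matrices.

Take $\alpha=h^s$ with $s>2$. Then in Theorem 3.3, $\kappa_\alpha/\kappa_R\to1$ and $\theta\to s/(s-2)$ as $h\to0$. So the HSS bound has a convergence factor per step that stays away from $1$ under refinement. For $\alpha=h^4$, it needs asymptotically three steps for each step of the RHSS bound.

In Table 4.3 of [11], the HSS count for the smallest tested parameter grows from 26 to 56, while the best RHSS count grows from 11 to 14. That parameter is $\alpha=0.01\ge4h^2$, so the experiments do not enter the regime $\alpha\ll h^2$.

**Example 4.2.** *The Stokes problem.* Consider a family with

$$
a_{\min}\asymp c_{\min}\asymp c_{\max}\asymp1,\qquad a_{\max}=O(h^{-2}).
$$

Up to a common scalar factor, these are the standard properties of inf-sup stable Stokes discretizations on quasi-uniform meshes, with the constant pressure removed [13].

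Suppose also that $4c_{\max}/a_{\min}\le\vartheta_0^2<1$ with $\vartheta_0$ fixed. This can be arranged by multiplying $B$ by a constant independent of $h$, which rescales the pressure and the constraint and leaves $\Theta$ unchanged. For $\alpha\asymp h^{-1}$, (2.2) gives $\kappa_H(\alpha)=O(h^{-1})$, and the prefactor in (3.13) is $O(h^{-3})\|b\|$. Hence HSS reaches the relative residual $\tau$ in $O(h^{-1/2}\log(1/(h\tau)))$ steps.

To prove that RHSS can be slower, we need a lower bound, and for this we take a specific discretization. Consider the staggered grid (MAC) scheme on the unit square, with viscosity $1$, free-slip walls and $h=1/K$, $K\ge2$. Let $D\in\mathbb R^{K\times(K-1)}$ have the nonzero entries $D_{ii}=K$ and $D_{i+1,i}=-K$. Then

$$
\begin{aligned}
A&=\operatorname{diag}\big(D^TD\otimes I_K+I_{K-1}\otimes DD^T,\ \ DD^T\otimes I_{K-1}+I_K\otimes D^TD\big),\\
B&=Q_0^T\begin{bmatrix}D\otimes I_K&I_K\otimes D\end{bmatrix},
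\end{aligned} \tag{4.1}
$$

where the columns of $Q_0$ form an orthonormal basis of the vectors in $\mathbb R^{K^2}$ with mean zero.

The eigenvalues of $DD^T$ are $d_i=4K^2\sin^2(i\pi/(2K))$, $0\le i<K$. Those of $D^TD$ are $d_1,\dots,d_{K-1}$. Multiplying out the Kronecker products gives

$$
AB^T=B^T(BB^T),\qquad \operatorname{spec}(BB^T)=\{d_i+d_j:\ 0\le i,j<K,\ (i,j)\ne(0,0)\}. \tag{4.2}
$$

Consequently $C=I$, $a_{\min}=\sigma^2=d_1\in[8,\pi^2]$ and $a_{\max}<8K^2$.

**Theorem 4.1.** *Let $A$ and $B$ be given by (4.1).*

*(i) For $\alpha=3/h$, the spectrum of $M_H$ lies in $[h/7,1)$. There is an absolute constant $c_0$ such that, for all $b$ and $k\ge1$,*

$$
\rho^H_{k+1}(3/h)\le c_0h^{-3}\exp\big(-2k\sqrt{h/7}\,\big)\|b\| .
$$

*(ii) There is a right-hand side $b\ne0$ such that, with $N=\lfloor h^{-3/5}/13\rfloor$,*

$$
\rho^R_N(\beta)>\tfrac12\|b\|\qquad\text{for all }\beta>0 .
$$

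*Proof.* (i) Theorem 3.4 applies with $\vartheta\le1/\sqrt2$. We have $\kappa_H(3K)\le2+3K+8K/3\le7K$, $\Gamma=O(K)$ and $|b|_*\le\|b\|$. Now use $\chi(\kappa)\le\exp(-2/\sqrt\kappa)$.

(ii) We may assume $N\ge1$. Let $g=0$ and $f\in\operatorname{range}(B^T)$. By (4.2) this range is invariant under $A$, and by (2.8), $M_R(f,0)=(\beta A^{-1}f,0)$. Thus

$$
\rho_N^R(\beta)=\min_{p\in\mathbb P_N}\|p(A^{-1})f\|\qquad\text{for every }\beta>0. \tag{4.3}
$$

The eigenvalues of $A$ on this range form the set $\Sigma=\operatorname{spec}(BB^T)$.

*Gaps in the spectrum.* We use the classical greedy argument for sums of two squares [2]. Consecutive numbers $\sqrt{d_i}$ differ by at most $\pi$, and $d_{K-1}>K^2$. So for $0\le x\le K^2$ there is an $i$ with $0\le x-d_i\le2\pi\sqrt x$. Applying this again to $x-d_i$, we find a $j$ with

$$
0\le x-d_i-d_j\le(2\pi)^{3/2}x^{1/4}\le16x^{1/4}. \tag{4.4}
$$

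*Choice of nodes.* Let $\kappa=(2N+1)^2$, and let $1=y_0<\dots<y_N=\kappa$ be the extremal points of $T_N$ mapped to $[1,\kappa]$. Put $x_*=K^2/(2\kappa)$ and $\varepsilon=16x_*^{-3/4}$. Since $\kappa\le9N^2$,

$$
(N+1)\varepsilon\le280\,N^{5/2}K^{-3/2}\le280\cdot13^{-5/2}<\tfrac12 .
$$

Starting from $x_0=K^2$, let $\xi_j$ be the largest element of $\Sigma$ not exceeding $x_j$, and for $j<N$ put $x_{j+1}=\xi_jy_j/y_{j+1}$.

This construction can be carried out up to $j=N$. Indeed, suppose that $x_j\ge(1-\varepsilon)^jK^2/y_j$, as is true for $j=0$. Then $x_j\ge x_*$, so by (4.4) the element $\xi_j$ exists and $\xi_j\ge(1-\varepsilon)x_j$. This gives the same inequality for $x_{j+1}$.

The numbers $t_j=1/\xi_j$ are eigenvalues of $A^{-1}$ on $\operatorname{range}(B^T)$, and they satisfy $t_j/t_i\ge y_j/y_i$ for $j>i$. Let $\ell_j$ be their Lagrange basis polynomials. Comparing factor by factor,

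$$
\sum_{j=0}^N|\ell_j(0)|=\sum_{j=0}^N\prod_{i\ne j}\frac1{|1-t_j/t_i|}\le\sum_{j=0}^N\prod_{i\ne j}\frac1{|1-y_j/y_i|}=T_N\Big(\frac{\kappa+1}{\kappa-1}\Big).
$$

The last equality is the interpolation formula, evaluated at $0$, for the mapped Chebyshev polynomial, whose values at the $y_j$ are $(-1)^j$. The right side equals $\cosh(N\log(1+1/N))$, which is less than $\cosh1<2$.

*The right-hand side.* Let $w_j\in\operatorname{range}(B^T)$ be orthonormal vectors with $A^{-1}w_j=t_jw_j$. As in the worst-case constructions of [14, 17], take $f=\sum_j|\ell_j(0)|^{1/2}w_j$. Then $\|f\|^2<2$. For every $p\in\mathbb P_N$, the Cauchy–Schwarz inequality gives

$$
1=\sum_j\ell_j(0)p(t_j)\le\|f\|\,\|p(A^{-1})f\| .
$$

Hence $\|p(A^{-1})f\|\ge1/\|f\|>\|f\|/2$, and (4.3) completes the proof. □

For a fixed tolerance $\tau\le1/2$ and this right-hand side, the ratio of the best RHSS count to the best HSS count is therefore at least a constant times $h^{-1/10}/\log(1/h)$. This separation is asymptotic, and we do not claim that either exponent is optimal. It does not contradict the smaller RHSS counts measured in [11] for a different discretization of moderate size.

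## 5. Conclusion

We have compared the HSS and RHSS preconditioners through their GMRES residuals. With a small parameter, HSS reproduces the convergence of RHSS at half the speed, up to the factor $\|E\|$ in the residual. The count $2k+1$ is best possible even when all HSS parameters are allowed. Under the condition $a_{\min}>4c_{\max}$, HSS also has a useful regime of large parameters, for which RHSS has no counterpart. On the free-slip Stokes problem, that regime is faster in the worst case by a power of the mesh size.

All results assume full GMRES, exact inner solves and exact arithmetic. Restarts, inexact solves [7] and rounding errors may restrict how small $\alpha$ can usefully be, and their effect on the comparison remains open. RHSS keeps the practical advantage, observed in [11], that its parameter needs little tuning.
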